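\documentclass[oneside,english,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Global optimality for scalar QCQP through an inversion]
{Global optimality conditions for scalar QCQP problems through an inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Bednarczuk and Bruccola that KKT
conditions characterize the global minima of quadratically constrained
quadratic programs whose matrices are multiples of the identity (S-QCQP).
An inversion centered at the minimizer turns the objective and the active
constraints into linear inequalities, and the optimality conditions are
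precisely the certificate that these inequalities are inconsistent.
Neither an S-lemma nor the convexity of an image set is needed. The argument
also applies to local minimizers with fewer active constraints than variables.
\end{abstract}

\maketitle

\section{Introduction}

This note concerns the global minima of the \emph{scalar} quadratically
constrained quadratic program
\begin{equation}
\label{P}\tag{S-QCQP}
\begin{split}
&\text{Minimize}_{x\in\R^n}\ \ J(x):=a_J\|x\|^2+2b_J^Tx+c_J\\
&\text{s.t.}\ \ f_k(x):=a_k\|x\|^2+2b_k^Tx+c_k\le0,\quad k=1,\dots,m,
\end{split}
\end{equation}
where $b_J,b_k\in\R^n$ and the real numbers $a_J,a_k,c_J,c_k$ have arbitrary
signs. Thus balls, complements of balls and half-spaces may all occur as
constraints.

A feasible point $x^*$ satisfies the \emph{Fritz John conditions} if, for some
nonzero $(\gamma_0,\dots,\gamma_m)\in\R^{m+1}_+$,
\begin{equation}
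\label{FJ}\tag{FJ}
\begin{aligned}
&\text{(i)}&&\gamma_0\nabla J(x^*)+\sum_{k=1}^m\gamma_k\nabla f_k(x^*)=0,\\
&\text{(ii)}&&\gamma_kf_k(x^*)=0,\quad k=1,\dots,m,\\
&\text{(iii)}&&w:=\gamma_0a_J+\sum_{k=1}^m\gamma_ka_k\ge0.
\end{aligned}
\end{equation}
Condition (iii) says that the Hessian $2wI$ of the Lagrangian is positive
semidefinite. By (KKT) we mean \eqref{FJ} with $\gamma_0=1$. The \emph{Slater
condition} reads
\begin{equation}
\label{slater}
(\exists\,x_0\in\R^n)\qquad f_k(x_0)<0,\quad k=1,\dots,m.
\end{equation}

The main theorem of Bednarczuk and Bruccola \cite[Theorem 9]{BB} states that
every global minimizer satisfies \eqref{FJ}, and that under \eqref{slater} the
conditions (KKT) are necessary and sufficient for global optimality. It assumes
that $m+1<n$ and that $a_J+\sum_k\mu_ka_k\ge0$ for some nonzero
$\mu\in\R^m_+$. Our purpose is to give a simpler proof. It does not use the
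second assumption, and it relaxes the first to $m\le n$.

The proof in \cite{BB} follows the scheme of Jeyakumar, Lee and Li \cite{JLL}.
With $f_0:=J-J(x^*)$, one shows that
\begin{equation}
\label{omega}
\Omega_0:=\{(f_0(x),\dots,f_m(x))\mid x\in\R^n\}+\operatorname{int}\R^{m+1}_+
\end{equation}
is convex, separates it from the negative orthant, and passes to a limit to get
a generalized S-lemma. Conditions (i)--(iii) are then extracted from the
resulting inequality. The Hilbert space version \cite{BB2} proceeds in the same
way.

Convexity of an image set also underlies the earlier work of Beck \cite{Beck1}
on intersections of at most $n-1$ balls, its extension by Nguyen and Nguyen
\cite{NN}, and the results on trust-region and related problems in
\cite{JL,Huy}. Another approach goes through semidefinite relaxations. Under
regularity assumptions, Beck \cite{Beck2} proves strong duality for quadratic
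matrix programs, a class that includes \eqref{P} with $m\le n$; see also Wang
and K{\i}l{\i}n\c{c}-Karzan \cite{WK}. The range $m\le n$ is therefore not
new in itself.

We replace these steps by one substitution, $x=x^*+y/\|y\|^2$. Every function
$f_k$ that vanishes at $x^*$ becomes an \emph{affine} function of $y$ divided
by $\|y\|^2$. The remaining constraints hold automatically when $\|y\|$ is
large. What is left is a system of at most $n$ strict linear inequalities in
$\R^n$, and \eqref{FJ} is its certificate of inconsistency.

The ingredients are classical. Inversion maps spheres through its center to
hyperplanes, a fact used for instance by Brown \cite{Brown} to compute Voronoi
diagrams. The linear alternative is due to Carver \cite{Carver}. Moving in a
direction along which no linear term increases is a device shared with
\cite{BB,JL,Huy}. Closest in spirit are the second-order conditions of Ben-Tal
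\cite{BenTal}, where a similar linear system arises from Taylor expansions along
parabolic arcs. The Fritz John part of the theorem could also be deduced from
that general theory, whereas here an exact identity suffices. We do not know of
an earlier proof of the theorem by inversion. No result is used below without
proof.

Section \ref{sec:prelim} contains the linear alternative. Section
\ref{sec:main} proves the characterization, Theorem \ref{thm:main}, and
discusses its hypotheses. Section \ref{sec:relax} deduces the exactness of the
SDP and SOCP relaxations.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $\|\cdot\|$ is the Euclidean norm and $\R^m_+$ is the nonnegative
orthant. The $k$-th constraint is \emph{active} at $x^*$ if $f_k(x^*)=0$.
Our only tool is the following fact about linear inequalities, which we recall
with the usual nearest point proof.

\begin{theorem}[Carver \cite{Carver}]
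\label{thm:carver}
Let $K$ be a finite set, and let $g_k\in\R^n$, $a_k\in\R$ for $k\in K$. If the
system
\begin{equation}
\label{linear}
g_k^Ty+a_k<0,\qquad k\in K,
\end{equation}
has no solution $y\in\R^n$, then there are $\gamma_k\ge0$, not all zero, with
$\sum_{k\in K}\gamma_kg_k=0$ and $\sum_{k\in K}\gamma_ka_k\ge0$.
\end{theorem}

\begin{proof}
Let $z=(p,q)\in\R^n\times\R$ be the point of least norm in the convex hull $C$
of $(0,-1)$ and the points $(g_k,a_k)$. Then $v^Tz\ge\|z\|^2$ for all $v\in C$.
If $z\ne0$, this gives $q<0$ and $g_k^Tp+a_kq>0$, so $y=p/q$ solves
\eqref{linear}. Hence $z=0$, that is, $\sum_k\gamma_k(g_k,a_k)=(0,\nu)$ with
$\gamma_k,\nu\ge0$ and $\sum_k\gamma_k+\nu=1$. These two equations cannot both
hold if all $\gamma_k$ vanish.
\end{proof}

\section{Global minima characterization for (S-QCQP)}
\label{sec:main}

The next theorem contains \cite[Theorem 9]{BB}, since its hypothesis on the
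active constraints is automatic when $m<n$.

\begin{theorem}
\label{thm:main}
Let $x^*$ be a feasible point of \eqref{P} at which fewer than $n$ constraints
are active.
\begin{enumerate}
\item[(a)] If $x^*$ is a global, or merely a local, minimizer, then \eqref{FJ}
holds.
\item[(b)] Under \eqref{slater}, $x^*$ is a global minimizer if and only if
\textup{(KKT)} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $f_0:=J-J(x^*)$, $a_0:=a_J$, $g_k:=\nabla f_k(x^*)$ and
$K:=\{k\in\{0,\dots,m\}\mid f_k(x^*)=0\}$, so that $0\in K$. For
$k=0,\dots,m$,
\begin{equation}
\label{taylor}
f_k(x)=f_k(x^*)+g_k^T(x-x^*)+a_k\|x-x^*\|^2.
\end{equation}
In particular,
\begin{equation}
\label{inversion}
f_k\Big(x^*+\frac{y}{\|y\|^2}\Big)=\frac{g_k^Ty+a_k}{\|y\|^2}
\qquad(k\in K,\ y\ne0).
\end{equation}

(a) Suppose that \eqref{linear} has a solution $\bar y$. Choose $u\ne0$
orthogonal to the at most $n-1$ vectors $g_k$, $k\in K\setminus\{0\}$, with its
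sign such that $g_0^Tu\le0$. Then $y=\bar y+tu$ solves \eqref{linear} for all
$t\ge0$, and $x:=x^*+y/\|y\|^2\to x^*$ as $t\to\infty$. For large $t$ we have
$f_k(x)<0$ for every $k$: by \eqref{inversion} if $k\in K$, and by continuity if
$k\notin K$. This contradicts the local minimality of $x^*$. So \eqref{linear}
has no solution, and the multipliers of Theorem \ref{thm:carver}, with
$\gamma_k:=0$ for $k\notin K$, satisfy \eqref{FJ}.

(b) If \eqref{FJ} holds, multiplying \eqref{taylor} by $\gamma_k$ and summing
gives
\begin{equation}
\label{certificate}
\gamma_0f_0(x)+\sum_{k=1}^m\gamma_kf_k(x)=w\|x-x^*\|^2\ge0
\qquad(x\in\R^n).
\end{equation}
Were $\gamma_0=0$, the left side would be negative at the Slater point $x_0$.
Hence the multipliers from (a) can be divided by $\gamma_0$, which gives (KKT).
Conversely, \eqref{certificate} with $\gamma_0=1$ shows that $f_0(x)\ge0$ at
every feasible $x$.
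\end{proof}

This completes the proof of the theorem of Bednarczuk and Bruccola. The rest of
the section comments on its scope.

\begin{remark}[The case $m=n$]
\label{rem:mn}
For global minimizers, Theorem \ref{thm:main} holds whenever $m\le n$. The only
new case is that all constraints are active, so $K=\{0,\dots,m\}$. The solution
set of \eqref{linear} is open. If it were nonempty, it would contain some
$y\ne0$, and by \eqref{inversion} the point $x^*+y/\|y\|^2$ would be feasible
and better than $x^*$. The rest of the proof is unchanged.
\end{remark}

\begin{remark}[Local minimizers]
\label{rem:local}
Under \eqref{slater}, the proof shows that a local minimizer with fewer than $n$
active constraints satisfies (KKT) and is therefore global, however large $m$
is.
\end{remark}

The bounds in both remarks are sharp in every dimension. For $n=1$ the example
below is \cite[Example 2.1]{JL}.

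\begin{example}
Minimize $J(x)=\sum_{i=1}^nx_i(1-x_i)$ subject to the $n+1$ constraints
$-x_i\le0$ $(i=1,\dots,n)$ and $\|x\|^2-1\le0$. Condition \eqref{slater} holds,
and $x^*=0$ is a global minimizer because the feasible set lies in $[0,1]^n$.
In \eqref{FJ}, (ii) gives $\gamma_{n+1}=0$, then (iii) gives $\gamma_0=0$, and
then (i) forces all multipliers to vanish. So \eqref{FJ} fails. If the last
constraint is deleted, the origin is a local minimizer with $n$ active
constraints that is not global.
\end{example}

\begin{remark}[Zero multipliers]
In \cite[Theorem 7]{BB} the KKT vector $(\gamma_1,\dots,\gamma_m)$ is written as
nonzero. By \eqref{certificate}, this is automatic unless $x^*$ minimizes $J$
over all of $\R^n$. In that case it cannot be required. Indeed, $n=3$, $m=1$,
$J=\|x\|^2$, $f_1=\|x\|^2-1$ meets all the hypotheses of \cite{BB}, and (ii)
forces $\gamma_1=0$.
\end{remark}

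\begin{remark}[The set $\Omega_0$]
The convexity of \eqref{omega}, which is \cite[Theorem 8]{BB}, played no role
above. For completeness we condense its proof from \cite{BB}, assuming $m<n$.
Choose $u\ne0$ with $b_k^Tu=0$ for $k=1,\dots,m$ and $b_J^Tu\le0$. Given
$x,x'\in\R^n$ and $\lambda\in[0,1]$, let $z=\lambda x+(1-\lambda)x'$ and
$s=\lambda\|x\|^2+(1-\lambda)\|x'\|^2$. Since $s\ge\|z\|^2$, there is $t\ge0$
with $\|z+tu\|^2=s$. Then $f_k(z+tu)\le\lambda f_k(x)+(1-\lambda)f_k(x')$ for
$k=0,\dots,m$, so $\Omega_0$ is convex.
\end{remark}

\section{Exactness of the SDP and SOCP relaxations}
\label{sec:relax}

The SDP relaxation of \eqref{P} replaces $\|x\|^2$ in $J$ and in each $f_k$ by
$s=\operatorname{Tr}X$, where $X\succeq xx^T$. The SOCP relaxation replaces it
by $s=\sum_iy_i$, where $y_i\ge x_i^2$. Their exactness, obtained in
\cite[Section 5]{BB} for $m+1<n$ (compare \cite{Beck2,WK}), can be read off
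\eqref{certificate}.

\begin{theorem}
Let $m\le n$, let \eqref{slater} hold, and let $x^*$ be a global minimizer of
\eqref{P}. Then both relaxations have optimal value $J(x^*)$.
\end{theorem}

\begin{proof}
Take KKT multipliers from Theorem \ref{thm:main} and Remark \ref{rem:mn}. At a
feasible point of either relaxation, $\delta:=s-\|x\|^2\ge0$. The objective
equals $J(x)+a_J\delta$, and the constraints read $f_k(x)+a_k\delta\le0$. By
\eqref{certificate},
\begin{align*}
J(x)+a_J\delta
&\ge J(x)+a_J\delta+\sum_{k=1}^m\gamma_k\big(f_k(x)+a_k\delta\big)\\
&=J(x^*)+w\big(\|x-x^*\|^2+\delta\big)\ \ge\ J(x^*).
\end{align*}
The bound is attained at $x=x^*$ with $X=x^*(x^*)^T$, respectively
$y_i=(x_i^*)^2$.
\end{proof}

\section{Conclusions}

After an inversion centered at the minimizer, the optimality conditions for
\eqref{P} reduce to the alternative for strict linear inequalities. The
dimension enters only once, to ensure that the linear system has arbitrarily
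large solutions if it has any. This gives the characterization of \cite{BB}
without an S-lemma, in the sharp range $m\le n$.

\begin{thebibliography}{99}

\bibitem{Beck1}
A.~Beck, On the convexity of a class of quadratic mappings and its application
to the problem of finding the smallest ball enclosing a given intersection of
balls, \emph{J. Global Optim.} 39 (2007), 113--126.

\bibitem{Beck2}
A.~Beck, Quadratic matrix programming, \emph{SIAM J. Optim.} 17 (2007),
1224--1238.

\bibitem{BB}
E.~M. Bednarczuk and G.~Bruccola, Finding global solutions for a class of
possibly nonconvex QCQP problems through the S-lemma, arXiv:2206.00618 (2022).

\bibitem{BB2}
E.~M. Bednarczuk and G.~Bruccola, On global solvability of a class of possibly
nonconvex QCQP problems in Hilbert spaces, arXiv:2302.07004 (2023).

\bibitem{BenTal}
A.~Ben-Tal, Second-order and related extremality conditions in nonlinear
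programming, \emph{J. Optim. Theory Appl.} 31 (1980), 143--165.

\bibitem{Brown}
K.~Q. Brown, Voronoi diagrams from convex hulls, \emph{Inform. Process. Lett.}
9 (1979), 223--228.

\bibitem{Carver}
W.~B. Carver, Systems of linear inequalities, \emph{Ann. of Math.} (2) 23
(1922), 212--220.

\bibitem{Huy}
N.~Q. Huy, N.~H. Hung, T.~V. Nghi, H.~N. Tuan and N.~V. Tuyen, Hidden convexity
of quadratic systems and its application to quadratic programming,
arXiv:2601.13511 (2026).

\bibitem{JLL}
V.~Jeyakumar, G.~M. Lee and G.~Y. Li, Alternative theorems for quadratic
inequality systems and global quadratic optimization, \emph{SIAM J. Optim.} 20
(2009), 983--1001.

\bibitem{JL}
V.~Jeyakumar and G.~Y. Li, Trust-region problems with linear inequality
constraints: exact SDP relaxation, global optimality and robust optimization,
\emph{Math. Program.} 147 (2014), 171--206.

\bibitem{NN}
V.-B. Nguyen and H.-Q. Nguyen, A new separable property of the joint numerical
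range of quadratic functions and its applications to the smallest enclosing ball
problem, arXiv:2501.15399 (2025).

\bibitem{WK}
A.~L. Wang and F.~K{\i}l{\i}n\c{c}-Karzan, On the tightness of SDP relaxations
of QCQPs, \emph{Math. Program.} 193 (2022), 33--73.

\end{thebibliography}

\end{document}
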